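# A Short Convergence Proof for $\ell_p$-Structured Non-Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vyas and Bullins (2026) introduced a method of order $s$ that finds an $\epsilon$-stationary point in $\ell_p$-geometry in $O(\epsilon^{-p/s})$ iterations, for $2\le p\le s+1$ and a positive range of the weak Minty parameter $\rho$. We give a short, self-contained proof of their theorem, which adds three inner-product bounds and telescopes. It recovers their whole range of $\rho$, with the step size and constants derived in their appendix. Their main text prints two of these quantities differently, and we show that both printed values need correcting. The same proof enlarges the range of $\rho$ and removes the restriction $p\le s+1$. In particular, a first-order method handles $\rho<1/(4L)$ for every finite $p\ge2$.

## 1 Introduction

An unconstrained variational inequality asks for a zero of an operator $F:\mathbb R^d\to\mathbb R^d$. In $\ell_p$-geometry, the approximate problem is to find $z$ with
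$$\|F(z)\|_{p^*}\le\epsilon,\qquad p^*=\tfrac{p}{p-1},$$
in a number of iterations that does not depend on $d$. When $F$ is not monotone, some other structure is required. Diakonikolas et al. (2021) proposed the weak Minty (weak-MVI) condition, whose parameter $\rho$ measures how far $F$ is from having a Minty solution. For $L$-Lipschitz operators they covered $\rho<1/(4L)$ when $p=2$, but only $\rho=0$ when $p\neq2$.

Vyas and Bullins (2026, Theorem 3.3) reach $\rho>0$ for $2\le p\le s+1$ with a method of order $s$, called $\ell_p$-HOEG+. Their analysis compares the values of a regularized model at the half-step and at the next iterate. This calls for a lower bound on the Bregman divergence of the non-separable function $\|\cdot\|_p^{s+1}$, which is a separate theorem with two supporting lemmas. A weighted Young inequality and a cancellation between $p$-th and $(s+1)$-th powers then complete the argument.

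We show that the comparison can be skipped, and with it all three of these steps. Pairing the half-step equation with its own displacement already yields the progress term. It remains only to check that the mirror step is too short to use up that progress.

### 1.1 Our Contributions

**A short proof.** Theorem 3.3 below analyzes $\ell_p$-HOEG+ with arbitrary parameters. It uses Hölder's inequality, the convexity of $\|\cdot\|_p^p$, and one inequality between real numbers. Substituting the parameters of Vyas and Bullins gives their theorem (Corollary 3.4).

**The precise statement.** The step size in their Algorithm 2 and the constant $c_{s,p,\rho}$ in their Theorem 3.3 differ from those derived in their proof (their Appendix A.4). We use the values from their proof, because neither printed value is valid in general. With the printed step size, the method can cycle on $F(z)=z$. With the printed constant, the averaged bound can fail whatever the step size. Appendix B gives both examples.

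**All orders and all $p\ge2$.** Our argument never uses $p\le s+1$. Corollary 3.5 therefore gives the rate $O(\epsilon^{-p/s})$ for all $s\geq1$ and $p\geq2$, on a larger range of $\rho$.

### 1.2 Additional Related Works

The idea that an extrapolation step yields a hyperplane separating the iterate from the solutions goes back at least to Solodov and Tseng (1996) and Solodov and Svaiter (1999). Two later uses of it are the closest to our argument. Pethick et al. (2022) apply it to first-order methods under the Euclidean weak-MVI condition, where they obtain a larger range of $\rho$ than ours. Nesterov (2023) follows a high-order cut by a prox step, for monotone problems and strongly convex prox-functions. We carry this idea over to $\ell_p$-HOEG+.

The high-order Euclidean weak-MVI setting was studied by Vyas and Bullins (2023). The norm bound in Lemma 3.1 and a version of Lemma 3.2 also occur within the proof of Vyas and Bullins (2026). Both are proved here from scratch. Lemma 2.2 and the three-point identity are classical.

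## 2 Preliminaries

Fix an integer $s\ge1$ and a real number $p\ge2$. We write $\|\cdot\|$ for $\|\cdot\|_p$ and $\|\cdot\|_*$ for $\|\cdot\|_{p^*}$.

**Assumption 1 (weak-MVI of order $s$).** There are $\rho\ge0$ and a zero $z^*$ of $F$ such that
$$\langle F(z),z-z^*\rangle\ge-\frac\rho2\|F(z)\|_*^{\frac{s+1}{s}}\qquad\text{for all }z\in\mathbb R^d.\tag{A1}$$

**Definition 2.1 (smoothness of order $s$).** Let $\mathcal T_{s-1}(w;z)=\sum_{i=0}^{s-1}\frac1{i!}\nabla^iF(z)[w-z]^i$. We call $F$ smooth of order $s$ with constant $L_{s,p}>0$ if
$$\|F(w)-\mathcal T_{s-1}(w;z)\|_*\le L\|w-z\|^s\quad\text{for all }w,z,\qquad\text{where }L:=L_{s,p}/s!.\tag{A2}$$

Let $J(u)=(|u_i|^{p-2}u_i)_{i=1}^d$, so that $\langle J(u),u\rangle=\|u\|^p$ and $\|J(u)\|_*=\|u\|^{p-1}$. The gradient of $\frac1{s+1}\|u\|^{s+1}$ is $G(u)=\|u\|^{s+1-p}J(u)$, with $G(0)=0$. Hence
$$\langle G(u),u\rangle=\|u\|^{s+1},\qquad\|G(u)\|_*=\|u\|^s.\tag{2.1}$$

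The convex function $h(z)=\|z\|^p$ has gradient $pJ$. Its Bregman divergence $\omega(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$ is nonnegative. Expanding the definition gives the three-point identity
$$\omega(x,z)-\omega(x,y)=\omega(y,z)+\langle\nabla h(z)-\nabla h(y),\,y-x\rangle.\tag{2.2}$$

**Lemma 2.2.** For all $x,y\in\mathbb R^d$, we have $\|J(x)-J(y)\|_*\ge2^{2-p}\|x-y\|^{p-1}$.

*Proof.* For $a\ge b\ge0$, superadditivity and convexity of $t\mapsto t^{p-1}$ give
$$a^{p-1}-b^{p-1}\ge(a-b)^{p-1},\qquad a^{p-1}+b^{p-1}\ge2^{2-p}(a+b)^{p-1}.$$
These cover coordinates of equal and of opposite sign, so $|J(x)_i-J(y)_i|\ge2^{2-p}|x_i-y_i|^{p-1}$. Raise this to the power $p^*$ and sum over $i$. ∎

## 3 Discrete Time $\ell_p$-Geometry

### 3.1 Weak-MVI

We state the method with a free regularization weight $M$ and a free step-size constant $\kappa$. In the notation of Vyas and Bullins, $M=(s+1)2^\nu$.

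> **Algorithm 1: $\ell_p$-HOEG+**
>
> **Input:** $z_0\in\mathbb R^d$ and $M,\kappa>0$. For $k=0,\dots,K$:
>
> 1. Choose any $z_{k+\frac12}$ with $\mathcal T_{s-1}(z_{k+\frac12};z_k)+ML\,G(z_{k+\frac12}-z_k)=0$.
> 2. Set $r_k=\|z_{k+\frac12}-z_k\|$, $\ g_k=F(z_{k+\frac12})$ and $\lambda_k=\kappa\,r_k^{\,p-s-1}$.
> 3. Set $z_{k+1}=\arg\min_z\big\{\langle g_k,z-z_{k+\frac12}\rangle+\frac L{\lambda_k}\omega(z,z_k)\big\}$.
>
> **Return** the point $z_{k+\frac12}$ with the smallest $\|g_k\|_*$.

Step 1 always has a solution. Its left side is continuous in $u=z_{k+\frac12}-z_k$, and its inner product with $u$ is $ML\|u\|^{s+1}+O(\|u\|^s)$, which is positive on a large sphere. Brouwer's theorem then provides a zero. If $r_k=0$, then $g_k=0$ and we set $z_{k+1}=z_k$. Otherwise, the optimality condition of Step 3 is
$$\nabla h(z_k)-\nabla h(z_{k+1})=\frac{\lambda_k}{L}\,g_k.\tag{3.1}$$

Define
$$B=(M+1)L,\qquad\theta=\Big(\frac{2^{p-2}(M+1)\kappa}{p}\Big)^{\frac1{p-1}},\qquad\beta=M-1-(M+1)\theta.$$
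We need one lemma for each of the two updates.

**Lemma 3.1 (half-step).** Under (A2),
$$\|g_k\|_*\le Br_k^s\qquad\text{and}\qquad\langle g_k,z_k-z_{k+\frac12}\rangle\ge(M-1)Lr_k^{s+1}.$$

*Proof.* By Step 1 and (A2), $g_k=ML\,G(z_k-z_{k+\frac12})+e$ with $\|e\|_*\le Lr_k^s$. Apply (2.1), using the triangle inequality for the first claim and Hölder's inequality for the second. ∎

**Lemma 3.2 (mirror step).** Under (A2), $\|z_{k+1}-z_k\|\le\theta r_k$.

*Proof.* We may assume $r_k>0$. Lemma 2.2, (3.1) and Lemma 3.1 give
$$p\,2^{2-p}\|z_{k+1}-z_k\|^{p-1}\le\frac{\lambda_k}L\|g_k\|_*\le(M+1)\kappa\,r_k^{p-1}.\qquad∎$$

**Theorem 3.3.** Let $s\ge1$ and $p\ge2$, and let $F$ satisfy (A1) and (A2). Put
$$C=\kappa B^{\frac{s+1-p}s},\qquad c=\beta B^{-\frac{s+1}s}-\frac\rho{2L}.$$
If $c>0$, then for every $K\geq 0$ the iterates of Algorithm 1 satisfy
$$\sum_{k=0}^K\|F(z_{k+\frac12})\|_*^{p/s}\le\frac{\omega(z^*,z_0)}{Cc}.$$

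*Proof.* Split $z_{k+1}-z^*$ at $z_k$ and $z_{k+\frac12}$. Bound the first term by Hölder's inequality and Lemma 3.2, the second by Lemma 3.1, and the third by (A1). Since $\|g_k\|_*\le Br_k^s$,
$$
\begin{aligned}
\langle g_k,z_{k+1}-z^*\rangle
&=\langle g_k,z_{k+1}-z_k\rangle+\langle g_k,z_k-z_{k+\frac12}\rangle+\langle g_k,z_{k+\frac12}-z^*\rangle\\
&\ge\Big(-\theta B+(M-1)L-\frac\rho2B^{\frac{s+1}s}\Big)r_k^{s+1}
=Lc\,B^{\frac{s+1}s}r_k^{s+1}.
\end{aligned}
$$
If $r_k>0$, then (2.2), (3.1) and $\omega\ge0$ give
$$\omega(z^*,z_k)-\omega(z^*,z_{k+1})\ \ge\ \frac{\lambda_k}L\langle g_k,z_{k+1}-z^*\rangle\ \ge\ Cc\,(Br_k^s)^{p/s}\ \ge\ Cc\,\|g_k\|_*^{p/s}.$$
If $r_k=0$, both ends of this chain vanish. Sum over $k$ and use $\omega(z^*,z_{K+1})\ge0$. ∎

### 3.2 Choice of Parameters

Vyas and Bullins take $M=(s+1)2^\nu$, with $\nu$ from their Algorithm 2 and $\kappa$ from their Appendix A.4:
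$$\nu=\frac s{s+1}\log_2\frac{s(s+2)2^{1-\frac1s}}{(s+1)^{1+\frac1s}},\qquad
\kappa=2^{-\frac{(p+1)(s+1)+\nu(p-1)}s}\Big(\frac p{M+1}\Big)^{\frac{s+1-p}s}.\tag{3.2}$$
In our notation, the constants that they derive are
$$\beta_0=2^\nu-\frac{s}{2^{\frac{\nu-s+1}s}(s+1)^{1+\frac1s}},$$
$$C_{s,p}=2^{-\frac{(p+1)(s+1)+\nu(p-1)}s}(pL)^{\frac{s+1-p}s},\qquad c_{s,p,\rho}=\beta_0B^{-\frac{s+1}s}-\frac\rho{2L}.$$

**Corollary 3.4 (the theorem of Vyas and Bullins).** Let $s\ge1$ and $2\le p\le s+1$. Let $F$ satisfy (A1) and (A2) with
$$0\le\rho<2\beta_0\left(\frac{s!}{((s+1)2^\nu+1)^{s+1}L_{s,p}}\right)^{1/s}.$$
Then, for every $z_0$ and $K\ge1$, Algorithm 1 with the parameters (3.2) satisfies
$$\min_{0\le k\le K}\|F(z_{k+\frac12})\|_*^{p/s}\le\frac1K\sum_{k=1}^K\|F(z_{k+\frac12})\|_*^{p/s}\le\frac{\omega(z^*,z_0)}{K\,C_{s,p}\,c_{s,p,\rho}}.$$
In particular, it returns a point with $\|F\|_*\le\epsilon$ after $O(\epsilon^{-p/s})$ iterations.

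*Proof.* The upper bound on $\rho$ says exactly that $c_{s,p,\rho}>0$. Substituting (3.2) gives $C=C_{s,p}$ and $\beta>\beta_0$; the arithmetic for the latter is in Appendix A. Thus $c>c_{s,p,\rho}>0$, and Theorem 3.3 applies. ∎

The condition $c>0$ can be met by taking $\kappa$ small whenever $\rho<2(M-1)(M+1)^{-\frac{s+1}s}L^{-\frac1s}$. This bound is largest at $M=2s+1$, which gives a range strictly containing that of Corollary 3.4.

**Corollary 3.5.** Let $s\ge1$ and $p\ge2$ be arbitrary. Let $F$ satisfy (A1) and (A2) with
$$0\le\rho<\bar\rho:=4s\big((2s+2)^{s+1}L\big)^{-1/s}.$$
Take $M=2s+1$, and choose $\kappa$ so that $\theta=\frac s{2s+2}(1-\rho/\bar\rho)$. Then Algorithm 1 returns a point with $\|F\|_*\le\epsilon$ after $O(\epsilon^{-p/s})$ iterations.

*Proof.* Here $\beta=s(1+\rho/\bar\rho)$ and $B^{-\frac{s+1}s}=\bar\rho/(4sL)$. Hence $c=(\bar\rho-\rho)/(4L)>0$, and Theorem 3.3 applies. ∎

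For $s=1$, the method evaluates only $F$, the constant $L$ is its Lipschitz constant, and $\bar\rho=1/(4L)$. So the Euclidean range of Diakonikolas et al. (2021) is available for every finite $p>2$, at the rate $O(\epsilon^{-p})$ that they obtained for $\rho=0$.

## 4 Conclusion

The convergence of $\ell_p$-HOEG+ follows from one balance. The half-step gains $(M-1)Lr_k^{s+1}$, while the mirror step and the weak-MVI condition each cost a fixed multiple of $r_k^{s+1}$. The regularizer enters only through the identities (2.1), which is why the order $s$ and the exponent $p$ can be chosen independently.

## Appendix

### A Comparison of Constants

We check that $\beta>\beta_0$ for the parameters (3.2) when $2\le p\le s+1$. The definition of $\nu$ gives
$$M^{s+1}=2^{s-1}s^s(s+2)^s,\qquad\beta_0=2^\nu-\frac{2^\nu}{s+2}=\frac M{s+2}.$$
In particular, $M>1$. Put $x=\frac s{p-1}$, so that $x\ge\frac{s+1}p\ge1$. Substituting $\kappa$ into the definition of $\theta$ gives
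$$\theta^s=\frac{M+1}{2M}\cdot\frac{s+1}p\cdot2^{-(3+2/s)x}\le x\,2^{-(3+2/s)x}\le2^{-3-2/s},$$
because $xb^{-x}$ decreases on $[1,\infty)$ when $b\ge e$.

- If $s=1$, then $M=\sqrt3$ and $\theta\le\frac1{32}$. So $\beta>0.6>M/3$.
- If $s=2$, then $M=128^{1/3}>5$ and $\theta\le\frac14$. So $\beta\ge(3M-5)/4>M/4$.
- If $s\ge3$, then $s^s\ge4(s+1)$, which gives $M\ge2s+2$. Also $\theta<e^{-2/s}\le\frac s{s+2}$. So $\beta>\frac{2M-2s-2}{s+2}\ge\frac M{s+2}$. ∎

### B The Printed Step Size and Constant

This appendix is not used in the proofs above. It explains why Corollary 3.4 takes its step size and constant from the appendix of Vyas and Bullins (2026).

Both examples have $d=1$, $L=1$ and $M$ as in Appendix A. In both, $F$ is a polynomial of degree less than $s$ with $F(z)(z-z^*)\ge0$. Thus $\mathcal T_{s-1}=F$, (A2) holds, and (A1) holds for every $\rho\ge0$.

**Example B.1 (the step size).** For $p=2$, their Algorithm 2 prints the value
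$$\kappa=2^{-\frac{3s}{s+1}}\Big(\frac2{s+2}\Big)^{\frac{s-1}{s+1}}.$$
If $s\ge9$, then $(\kappa M/4)^{s+1}=(s/8)^s(s+2)/16>1$. We can therefore choose $r>0$ with $1+Mr^{s-1}=\kappa M/4$.

Take $F(z)=z$ and $z_0=r+Mr^s=\kappa Mr/4$. The unique half-step is $z_{1/2}=Mr^s$, and (3.1) gives
$$z_1=z_0-\kappa Mr/2=-z_0.$$
By symmetry the iterates alternate between $\pm z_0$. Hence $|F(z_{k+\frac12})|=Mr^s>0$ for every $k$, and the method does not converge.

**Example B.2 (the constant).** In place of $c_{s,p,\rho}$, their theorem statement prints
$$\tilde c=A_sL^{-\frac{s+1}s}-\frac\rho{2L},\qquad A_s=\Big(s(s+1)-\frac{(4s)^{\frac{s-1}s}}{(s+1)^{1+\frac2s}}\Big)(s+1)^{-2-\frac2s}.$$
Note that $A_s\to1$ as $s\to\infty$.

Take $p=s+1\ge5$, $z^*=-p^{1/p}$, $z_0=1$ and $F(z)=\mu(z-z^*)(z-1)^2$. The half-step $z_{1/2}=1$ is admissible, and it gives $z_1=1$ for any step size. Given $w\in(z^*,1)$, choose $\mu>0$ so that $F(w)=M(1-w)^s$. Then $z_{3/2}=w$ is admissible.

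For $K=1$ and small $\rho$, the averaged bound with $\tilde c$ would give
$$\omega(z^*,1)\ge C_{s,p}\,\tilde c\,M^{p/s}(1-w)^p,\qquad\text{where }C_{s,p}=p\,2^{-p-2-2/s}/M.$$
Letting $\rho\to0$ and $w\to z^*$, and using $(1+p^{1/p})^p\ge2^p\sqrt p$, we would obtain $\omega(z^*,1)\ge A_s\,p^{3/2}/8$. But $\omega(z^*,1)=p-1+p(1+p^{1/p})<4p$, which is a contradiction for large $s$.

The printed bound does hold for the parameters (3.2) up to a factor depending only on $s$. On the range of Corollary 3.4 we have $c>(\beta-\beta_0)B^{-\frac{s+1}s}$ and $\tilde c\le A_sL^{-\frac{s+1}s}$, and Appendix A bounds $\beta-\beta_0$ below by a positive function of $s$.
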